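# Counterfactuals with Categorical Background Variables: How Topology Sets the Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

When treatment responses are driven by a hidden class, counterfactuals can be identified by following each class continuously from the factual treatment to the alternative one. We ask how many observations this takes. Suppose the classes are clearly distinct at both ends of the query but may come within distance $\Delta$ elsewhere, and let $D$ be the joint dimension of covariates and treatment. For scalar outcomes the sample size does not depend on $\Delta$. For outcomes of dimension at least three and $D\ge2$, it is of order $\Delta^{-D}$, the size at which nearby observations begin to form long chains. Two classes with planar outcomes are an exception. For $D\ge 3$ they need exactly the order $\Delta^{-2(D+1)/3}$, a size at which no chain has more than nine members. A third class removes this polynomial gain. We prove matching upper and lower exponents for all dimensions and all numbers of classes.

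## 1 Introduction

Suppose that a study shows two kinds of response at a low dose and two kinds at a high dose. A patient received the low dose and clearly responded in the first way. Which response would the high dose have produced? The two outcome distributions cannot tell us, because they do not say which cluster corresponds to which.

De Brouwer [5] resolves this ambiguity by continuity. The outcome distribution is a mixture at each value of the covariates and the treatment. If its components stay distinct and move continuously over a connected domain, their labels can be carried from one point to any other. This yields identification from infinitely many samples. The discussion of sample size in [5] concerns the cost of learning the mixtures and leaves aside the cost of carrying the labels.

We determine this second cost. Two classes at distance $\Delta$ can trade places within a layer of thickness about $\Delta$, so one might expect $1/\Delta$ observations to reveal an exchange. One might instead expect to need an unbroken chain of $\Delta$-close patients, which takes $\Delta^{-D}$ observations. Neither guess is right in general. The answer depends on how distinct points can move around each other in the outcome space.

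**Contributions**

- We find the minimax exponent of the sample size for every number of classes and all dimensions of covariates and outcomes. The bounds match up to constants, except in some planar cases where a logarithmic factor remains.
- For two classes in the plane, we give an estimator that recovers the label correspondence from scattered triples of observations. We prove that its exponent $2(D+1)/3$ is optimal for every $D\ge2$.
- We show that no other multivariate case allows a polynomial improvement on chaining.

## 2 Background

### 2.1 Problem Setup: One Counterfactual Query

We use the structural model of [5]. Write $S=(X,T)\in[0,1]^{D-1}\times[0,1]$ for the covariates and the treatment. The outcome is
$$Y=f_Y(S,U_Z,U_\eta)\in\mathbb R^d,$$
where $U_Z\in[K]$, $K\ge2$, is the hidden class and $U_\eta$ is the remaining noise. The variables $S,U_Z,U_\eta$ are independent, and $S$ is uniform. We observe $N$ independent copies $O_i=(S_i,Y_i)$.

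A new patient has covariates $x_0=(\frac12,\dots,\frac12)$ and received treatment $0$. Put $s_0=(x_0,0)$ and $s_1=(x_0,1)$. Given the factual outcome $f_Y(s_0,U_Z,U_\eta)$, we must predict
$$Y'=f_Y(s_1,U_Z,U_\eta).$$
We use the Euclidean norm $|\cdot|$ for outcomes and the maximum norm $\|\cdot\|$ for design points.

### 2.2 Causal Model Assumptions

The following are quantitative counterparts of the three assumptions in [5].

**Assumption 1 (Categorical background variable).** $U_Z$ is uniform on $[K]$, and there are functions $\mu_k$ with $|f_Y(s,k,u)-\mu_k(s)|\le\Delta/20$ for all $s,k,u$.

**Assumption 2 (Continuity).** $|\mu_k|\le1$ and $|\mu_k(s)-\mu_k(s')|\le\|s-s'\|$.

**Assumption 3 (Separation).** For $k\ne l$, we have $|\mu_k-\mu_l|\ge\Delta$ everywhere, and $|\mu_k-\mu_l|\ge\Gamma$ at $s_0$ and $s_1$.

The noise need not be additive. The constant $\Gamma$ stays fixed while $\Delta\to0$. A bounded number of observations therefore suffices to recognise the patient's cluster and to locate the $K$ possible answers. Any growth of the sample size comes from matching the labels.

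**Definition 1 (Counterfactual sample complexity).** For a fixed $\varepsilon>0$, let $N^*(\Delta)$ be the least $N\ge1$ for which some predictor $\hat Y'$, possibly randomised, satisfies $\mathbb E|\hat Y'-Y'|\le\varepsilon$ in every model obeying Assumptions 1–3.

The true counterfactual law lies in a ball of radius $\Delta/20$. This risk therefore differs by at most $\Delta/10$ from the expected Wasserstein error used in [5].

## 3 Methods

### 3.1 Sample Complexity of Counterfactuals

**Result 3.1.** *Fix $D,d\ge1$ and $K\ge2$. Fix $\Gamma>0$ small enough in terms of $K$, and $0<\varepsilon<\Gamma/(2K)$. As $\Delta\to0$, the following hold with constants independent of $\Delta$.*

| | Outcomes and classes | Domain | $N^*(\Delta)$ |
|---|---|---|---|
| (a) | $d=1$ | any $D$ | $\Theta(1)$ |
| (b) | $d\ge2$ | $D=1$ | $\Theta(\Delta^{-1}\log(1/\Delta))$ |
| (c) | $d\ge3$ | $D\ge2$ | $\Theta(\Delta^{-D})$ |
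| (d) | $d=2$, $K=2$ | $D\ge3$ | $\Theta(\Delta^{-2(D+1)/3})$ |
| (e) | $d=2$, all remaining cases | $D\ge2$ | between $c\,\Delta^{-D}/\log^{D}(1/\Delta)$ and $C\Delta^{-D}$ |

*The lower bounds hold without noise, and also with any known additive noise law allowed by Assumption 1.*

Appendix A proves the upper bounds and Appendix B the lower bounds. Rows (a) and (b) are elementary. The main work lies in row (d) and in the lower bounds of (c) and (e).

**Why the outcome dimension matters.** On a line, classes cannot pass each other. In the plane, two classes can be exchanged, but the exchange is recorded by the total angle through which their difference turns. This angle is a sum of local increments, and its value is almost the same for all covariates near $x_0$. We can therefore pool increments from unrelated patients. In three dimensions a full turn can be undone, and no such additive record exists. With three classes in the plane, a figure-eight motion permutes the classes with no net turning. The lower bounds show that no other statistic can replace the angle in these cases.

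### 3.2 Estimators

Put $r=\varepsilon/20$, and let $Q_j$ be the set of design points within distance $r$ of $s_j$. For small $\Delta$, an outcome of class $k$ in $Q_j$ lies within $2r$ of $\mu_k(s_j)$. Two outcomes in $Q_j$ thus share a class exactly when their distance is below $\Gamma/2$. It remains to match the clusters in $Q_0$ with those in $Q_1$.

**Sorting.** If $d=1$, match the clusters in increasing order.

**Chaining.** Call $O_i,O_j$ *linked* if $\|S_i-S_j\|\le\Delta/10$ and $|Y_i-Y_j|\le\Delta/2$. Match two clusters if a path of links joins them.

**Winding.** Let $d=K=2$ and identify $\mathbb R^2$ with $\mathbb C$. Cut the domain into cells of side $1/n$, where $n=\lceil20/\Delta\rceil$. Keep the $J$ columns of cells in the treatment direction whose covariates all lie within $r$ of $x_0$. Write $c^+$ for the cell following $c$ in its column.

Call $(O_i,O_j,O_l)$ *usable* if, for some kept cell $c$,
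$$S_i\in c,\qquad S_j\in c^+,\qquad S_l\in c\cup c^+,$$
and $O_i$ is linked to $O_j$ but not to $O_l$. Such a triple shows how one class moves as seen from the other. With $\operatorname{Arg}$ the principal argument, set
$$\hat\Theta=\frac{4n^{3D}}{J\,N(N-1)(N-2)}\sum_{(i,j,l)\text{ usable}}\operatorname{Arg}\frac{Y_j-Y_l}{Y_i-Y_l}.\tag{1}$$
Pick outcomes $a_0,b_0$ from different clusters in $Q_0$, and $a_1,b_1$ from different clusters in $Q_1$. Match $a_0$ with $a_1$ if
$$\operatorname{Re}\Big(e^{-i\hat\Theta}\,\frac{a_1-b_1}{a_0-b_0}\Big)>0,\tag{2}$$
and with $b_1$ otherwise.

**Counterfactual prediction.** Find the cluster of the factual outcome in $Q_0$, and return any observed outcome of the matched cluster in $Q_1$. Return $0$ if a step cannot be carried out.

## 4 Related Work

The model and the idea of carrying labels by continuity come from De Brouwer [5], who builds on the mixture identifiability theory of Aragam et al. [2]. Huang, Li and Wang [8] study nonparametric mixtures of regressions. Aragam and Yang [3] prove uniform consistency for such mixtures and use distinct weights to resolve label switching. Saha, Bates and Shah [14] give finite-sample guarantees for treatment effects under a categorical hidden confounder. We know of no earlier minimax analysis of label matching across a multidimensional domain in terms of the separation. Row (a) is a finite-class form of identification by monotonicity [12].

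Chaining, and the relabelling of a percolation cluster used in Appendix B.2, are familiar from group synchronization on grids. So is the benefit of averaging over many paths in three or more dimensions; see Abbe et al. [1]. Our setting adds a topological constraint, since every relabelling must be realised by continuous responses that never collide. The planar problem is related to recovering a function from its values modulo one [6, 7].

Functionals can sometimes be estimated from close pairs of observations when the function itself is poorly determined [4, 15]. Shen et al. [15] also analyse small clusters of design points to obtain lower bounds. Our constructions borrow the shifted grids of Kolmogorov and Ostrand [13] and the figure-eight braid of Moore [11]. Lemma B.3 is an instance of a phenomenon studied by Stolz [16] and Meyer [10], in which enlarging a cyclic group weakens the Borsuk–Ulam obstruction. We prove the form we need.

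## 5 Conclusion

A counterfactual can be identified, and both relevant outcome distributions can be easy to learn, while the counterfactual itself needs a sample size exponential in the number of covariates. Result 3.1 gives the exponent in every case.

We have not closed the logarithmic gap in row (e), and our upper bounds do not cover noise larger than the separation. The winding estimator also relies on equal class probabilities and a known design. Any known design density bounded below reduces to the uniform one by rejection sampling. Whether row (d) survives under an unknown design remains open.

## Appendix A. Proof of Result 3.1: Upper Bounds

We treat sorting and chaining first, then the winding estimator. In both appendices $\Delta$ is sufficiently small, and $c,C$ denote positive constants independent of $\Delta$.

If all classes are seen in $Q_0$ and $Q_1$ and are matched correctly, the prediction error is at most $4r=\varepsilon/5$. It is always at most $4$. It therefore suffices to make the probability of failure at most $\varepsilon/5$.

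### A.1 Sorting and Chaining

The probability that a class is missing from $Q_0$ or $Q_1$ is at most $2Ke^{-cN}$. For $d=1$, continuous functions that never meet keep their order. This proves (a).

Now use the cells of Section 3.2. Two design points in equal or adjacent cells are within $\Delta/10$. Their outcomes differ by at most $\Delta/5$ if they share a class, and by at least $4\Delta/5$ otherwise. Such observations are thus linked exactly when they share a class, and no link ever joins different classes.

Call a cell *good* if it contains an observation of every class. Chaining succeeds if a path of adjacent good cells joins a cell inside $Q_0$ to a cell inside $Q_1$. This event is monotone in the sample, so we may use a Poisson sample size of mean $N/2$, at a cost $e^{-cN}$. Cells are then bad independently, with probability $p\le Ke^{-N/(2Kn^D)}$.

If $D=1$, the path fails with probability at most $np$. Hence $N=Cn\log n$ suffices.

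If $D\ge2$, the kept columns contain a two-dimensional rectangle of $n$ by $w=\lfloor rn\rfloor$ cells. If it has no good crossing in the treatment direction, then bad cells cross it in the other direction, with diagonal steps allowed [9]. Counting self-avoiding paths of $w$ cells bounds this probability by $n(8p)^w$. This tends to zero for $N=Cn^D$ with $C$ large. We obtain the upper bounds in (b), (c) and (e).

### A.2 The Winding Estimator

Let $v=\mu_1-\mu_2$. Since $v$ has no zero on the cube, it has a continuous argument $\theta$. For an observation $O=(s,y)$ of class 1 and an observation $O'=(s',y')$ of class 2, in equal or adjacent cells, define
$$\Theta(O,O')=\theta(s)+\operatorname{Arg}\frac{y-y'}{v(s)}.$$
This is an argument of $y-y'$. Because $|y-y'-v(s)|\le\Delta/5$, we have $|\Theta(O,O')-\theta(s)|<1/4$. Similarly, $\theta$ varies by less than $1/4$ over two adjacent cells.

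Any two values of $\Theta$ arising in one usable triple therefore differ by less than $\pi$. The summand in (1) is then exactly
$$\Theta(O_j,O_l)-\Theta(O_i,O_l)\quad\text{or}\quad\Theta(O_l,O_j)-\Theta(O_l,O_i),$$
according to whether $O_i$ has class 1 or class 2.

**Mean.** Let $\bar\Theta(c,c')$ be the mean of $\Theta(O,O')$ for independent observations of class 1 in $c$ and class 2 in $c'$. A given ordered triple is usable at $c$ with probability $n^{-3D}/2$. On this event, the class of $O_i$ and the cell of $O_l$ give four equally likely cases. The conditional means of the summand are
$$\bar\Theta(c^+,c)-\bar\Theta(c,c),\qquad \bar\Theta(c^+,c^+)-\bar\Theta(c,c^+),$$
$$\bar\Theta(c,c^+)-\bar\Theta(c,c),\qquad \bar\Theta(c^+,c^+)-\bar\Theta(c^+,c).$$
Their average is $\frac12[\bar\Theta(c^+,c^+)-\bar\Theta(c,c)]$. These terms telescope along each column, so
$$\mathbb E\hat\Theta=\frac1J\sum_{\text{columns}}\big[\bar\Theta(c_{\rm last},c_{\rm last})-\bar\Theta(c_{\rm first},c_{\rm first})\big].$$
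On $Q_j$ we have $|v-v(s_j)|\le2r\le\Gamma/40$, and hence $|\theta-\theta(s_j)|<0.03$. It follows that
$$|\mathbb E\hat\Theta-(\theta(s_1)-\theta(s_0))|\le0.56 .$$

**Variance.** Put $\lambda=N/n^D$. The summands are bounded, and disjoint triples are independent. There are $O(N^{6-j})$ pairs of triples that share $j\in\{1,2,3\}$ indices. Both are usable with probability $O(n^{-D(5-j)})$, since all $6-j$ design points must lie within a bounded number of cells of each other. Using $J\ge cn^{D-1}$, we get
$$\operatorname{Var}\hat\Theta\le\frac{Cn^{6D}}{J^2N^6}\sum_{j=1}^3N^{6-j}n^{-D(5-j)}\le Cn^{2-D}\big(\lambda^{-1}+\lambda^{-2}+\lambda^{-3}\big).$$
Take $N\ge Cn^{2(D+1)/3}$, that is, $\lambda\ge Cn^{-(D-2)/3}$. For $C$ large, Chebyshev's inequality gives $|\hat\Theta-\mathbb E\hat\Theta|\le1/2$ with probability at least $1-\varepsilon/10$.

**Decision.** The difference $a_j-b_j$ is within $4r\le\Gamma/20$ of $v(s_j)$ if $a_j$ has class 1, and of $-v(s_j)$ otherwise. Up to an error of $0.11$, the ratio in (2) thus has argument $\theta(s_1)-\theta(s_0)$ when $a_0,a_1$ share a class, and that value plus $\pi$ when they do not. Since $0.56+0.5+0.11<\pi/2$, the decision is correct. This proves the upper bound in (d). ∎

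## Appendix B. Proof of Result 3.1: Lower Bounds

We first reduce the problem to comparing two random models with different label correspondences. We then construct such models for $d\ge3$, for three classes in the plane, and for two classes in the plane.

### B.1 Reduction to Testing

We work on the enlarged cube $[0,n]^D$, with a new integer $n$ to be chosen, and write $t$ for the last coordinate of $s$. An *$L$-template* consists of two laws, indexed by $\sigma\in\{0,1\}$, for a random map $m=(m_1,\dots,m_K)$ such that:

- each $m_k$ is $L$-Lipschitz and bounded by a constant $C_K$ depending only on $K$;
- $|m_k-m_l|\ge1$ everywhere for $k\ne l$;
- $m_k=e_k$ for $t\le n/5$, and $m_k=e_{\pi_\sigma(k)}$ for $t\ge4n/5$.

Here the points $e_k$ and the permutations $\pi_0\ne\pi_1$ are deterministic. The data are $(S_i,m_{U_i}(S_i))_{i\le N}$, with independent uniform $S_i$ and $U_i$. Let $\mathrm{TV}$ be the total variation distance between their two laws. Our constructions move only two or three classes. Any others are fixed at separated points outside the range of the moving ones.

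**Lemma B.1.** *Let $\Gamma\le1/(5C_K)$. If $Ln\Delta\le1$ and $\mathrm{TV}\le1/2$, then $N^*(\Delta)>N$.*

*Proof.* On the unit cube set $\mu_k(s)=h(t)\,m_k(ns)$. Here $h=\Delta$ on $[1/5,4/5]$, and $h$ rises linearly to $\Gamma$ at $0$ and $1$. The Lipschitz constant is at most $Ln\Delta$ on the middle part and $5\Gamma C_K$ on the outer parts. So Assumptions 1–3 hold.

The factual outcome is independent of the data and has the same law for both $\sigma$. At least two classes satisfy $\pi_0(k)\ne\pi_1(k)$, and for these classes the two counterfactuals differ by at least $\Gamma$. The two average risks therefore sum to at least $(2\Gamma/K)(1-\mathrm{TV})\ge\Gamma/K>2\varepsilon$. Independent additive noise cannot increase $\mathrm{TV}$ and does not change the difference between the counterfactuals. ∎

Fix a constant $R$ and join design points at distance at most $R$. In this appendix, a *cluster* is a connected component of that graph. Put $\lambda=N/n^D$.

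**Lemma B.2.** *A given design point lies in a cluster of size at least $j$ with probability at most $(C\lambda)^{j-1}$.*

*Proof.* Such a cluster contains a tree on $j$ points that includes the given one. Cayley's formula bounds the probability by $\binom{N-1}{j-1}j^{j-2}(2R/n)^{D(j-1)}$. ∎

In particular, some cluster has more than $q$ points with probability at most $N(C\lambda)^q$. For $D\ge3$, $q=9$ and $\lambda=O(n^{-(D-2)/3})$, this is $O(n^{D-10(D-2)/3})$ and tends to zero. This also proves the statement about chains in the abstract.

### B.2 Outcomes of Dimension at Least Three

Let $E_{M,D}$ be the simplicial complex with vertices $(j,\zeta)\in\{0,\dots,D\}\times\mathbb Z/M$, whose simplices are the sets of vertices with distinct first coordinates. It is the join of $D+1$ copies of $\mathbb Z/M$. Let $g$ act by adding $1$ to every $\zeta$.

**Lemma B.3.** *For every $D$ there are an even $M$ and a Lipschitz map $\Phi:E_{M,D}\to\mathbb S^2$ with $\Phi\circ g=-\Phi$.*

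*Proof.* Let $E_M$ be the infinite join, a contractible complex on which $\mathbb Z/M$ acts freely. For even $M$, let $g$ act antipodally on $\mathbb S^2$. We show by induction that, for every $j\ge2$, the $j$-skeleton of some $E_M$ maps equivariantly to $\mathbb S^2$. For $j=2$ this holds with $M=2$, because $\mathbb S^2$ is simply connected.

We use equivariant obstruction theory [17, §II.3]. An equivariant map on the $j$-skeleton determines a class in $H^{j+1}(\mathbb Z/M;\Pi)$, where $\Pi=\pi_j(\mathbb S^2)$. This class is natural under pullback. It vanishes exactly when the restriction of the map to the $(j-1)$-skeleton extends equivariantly to the $(j+1)$-skeleton.

Compose the given map with the reduction $E_{M^2}\to E_M$. It suffices to show that the pullback
$$H^{i}(\mathbb Z/M;\Pi)\to H^{i}(\mathbb Z/M^2;\Pi)$$
is zero for $i\ge3$.

The standard periodic resolution for $\mathbb Z/M$ has differentials alternating between $g-1$ and $\Sigma=1+g+\dots+g^{M-1}$. The corresponding element $\Sigma'$ for $\mathbb Z/M^2$ reduces to $M\Sigma$. Reduction multiplied by $M^{\lfloor i/2\rfloor}$ in degree $i$ is therefore a chain map, and the pullback sends a cocycle $a\in\Pi$ to $M^{\lfloor i/2\rfloor}a$.

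- If $i\ge3$ is odd, then $\Sigma a=0$. So $Ma=(M-\Sigma)a\in(g-1)\Pi$ is a coboundary.
- If $i\ge4$ is even, then $ga=a$. So $M^2a=\Sigma'a$ is a coboundary.

This completes the induction. Restrict the map to the finite $D$-dimensional complex $E_{M,D}$. Approximate it uniformly by a Lipschitz map $\Phi_0$ into $\mathbb R^3$, form $M^{-1}\sum_{i<M}(-1)^i\Phi_0\circ g^i$, and normalise. ∎

**The template.** Triangulate $[0,n]^D$ by barycentric subdivision of the unit cubes. Colour each vertex by the dimension of the face of which it is the centre. Every $D$-simplex then has one vertex of each colour $0,\dots,D$.

Give each vertex a label $\zeta\in\mathbb Z/M$. *Left* vertices, with $t\le n/4$, get $0$. *Right* vertices, with $t\ge3n/4$, get $\sigma$. The other labels are independent and uniform. Sending each vertex to its colour and label defines a simplicial map $w:[0,n]^D\to E_{M,D}$.

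Near the left end, $w$ takes values in the simplex whose labels are all $0$. Over $n/5\le t\le n/5+1$, slide it linearly to the vertex $(0,0)$, and keep it there for $t\le n/5$. Do the same at the right end with the vertex $(0,\sigma)$. Then
$$m_1=\Phi\circ w,\qquad m_2=-\Phi\circ w$$
defines a $C$-template in which $\pi_1$ exchanges the two classes. Take $n=\lfloor c/\Delta\rfloor$.

**Comparison.** Condition on the design, and call a $D$-simplex *occupied* if it contains a design point. Let $\mathcal R$ consist of the right vertices and all vertices joined to them through occupied simplices.

Suppose $\mathcal R$ contains no left vertex. Adding $1$ to all labels in $\mathcal R$ then carries the law for $\sigma=0$ to the law for $\sigma=1$. An occupied simplex has either all or none of its vertices in $\mathcal R$. At each design point, $w$ is therefore unchanged or replaced by $gw$, and the set $\{m_1,m_2\}$ is unchanged. The two conditional laws of the data coincide.

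Otherwise some cluster, for $R=2$, has at least $n/2$ points. By Lemma B.2, this has probability tending to zero when $\lambda\le c$. Lemma B.1 gives the lower bound in (c).

**The case $D=1$.** The complex $E_{2,1}$ is a circle on which $g$ acts antipodally, so the construction needs only $d\ge2$. Now $\mathcal R$ reaches the left only if all the at least $n-2$ edges inside $[n/4,3n/4]$ are occupied. For $N\le\frac12n\log n$, each is empty with probability $(1-\frac1{2n})^N\ge n^{-1/2}$. These events are pairwise negatively correlated, so Chebyshev's inequality gives $\mathrm{TV}=O(n^{-1/2})$. This proves (b).

### B.3 A Random Phase Mask

Both planar constructions use the following field.

**Lemma B.4.** *For each integer $q\ge2$ there is a random function $A:\mathbb R^D\to[0,Cq]$, with Lipschitz constant at most $Cq$, such that:*

1. *its restrictions to sets at mutual distance greater than $2$ are independent;*
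2. *for any $q$ or fewer points, the law of $(A(s_i)\bmod1)_i$ is unchanged by adding a common real constant.*

*Proof.* Put $P=Dq+1$. Let $\psi$ rise linearly from $0$ to $1$ on $[0,1/P]$, equal $1$ on $[1/P,1]$, fall linearly on $[1,1+1/P]$, and vanish elsewhere. Its integer translates sum to one. With independent variables $V_{j,z}$ uniform on $[0,1]$, set
$$A(s)=\sum_{j=0}^{P-1}\ \sum_{z\in\mathbb Z^D}V_{j,z}\prod_{l=1}^D\psi(s^{(l)}-z^{(l)}-j/P).$$
Then $0\le A\le P$, and property 1 holds because each variable affects a box of side less than $2$.

A coordinate of $s$ lies on a ramp of layer $j$ only if its fractional part is in $(j/P,(j+1)/P)$. This happens for at most one $j$, so each partial derivative is bounded by $P$.

For the same reason, $q$ points meet the ramps of at most $Dq<P$ layers. In a remaining layer, each point receives exactly one variable $V_{j,z}$, with coefficient $1$. Adding a constant modulo one to all variables of that layer preserves their law. This proves property 2. ∎

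Write $\mathbf e(u)=e^{2\pi iu}$. Let $\kappa(t)$ vanish outside $[n/5,4n/5]$, equal $1$ on $[n/5+1,4n/5-1]$, and be linear in between. From now on
$$n=\lfloor c/(q\Delta)\rfloor,\qquad q=O(\log(1/\Delta)).$$
A cluster of at most $q$ points then has diameter $o(n)$.

### B.4 At Least Three Classes in the Plane

The curve $\ell(u)=\sin2\pi u+i\sin4\pi u$ is a figure eight. Its only double point is $\ell(0)=\ell(1/2)$, and $\ell(-u)=-\ell(u)$. Hence, for a large absolute constant $C_0$, the three points
$$\Psi_j(a,b)=C_0\,\mathbf e(a)\,\ell\big((b+j)/3\big),\qquad j\in\mathbb Z/3,$$
always have mutual distances at least $1$. They satisfy
$$\Psi_j(a,b+1)=\Psi_{j+1}(a,b),\qquad \Psi_j(a,-b)=\Psi_{-j}(a+\tfrac12,b).\tag{3}$$

Let $B(t)$ rise linearly from $0$ to $1$ on $[n/2,n/2+1]$ and be constant on either side. Put
$$m_j(s)=\Psi_j\big(\kappa(t)A(s),\,(-1)^\sigma B(t)\big).$$
This is a $Cq$-template whose two permutations are the two opposite 3-cycles.

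Take $R=2$ and condition on a design with no cluster larger than $q$. Different clusters give independent data. If $B\in\{0,1\}$ throughout a cluster, the first identity in (3) shows that the unordered responses there do not depend on $\sigma$. Otherwise $\kappa=1$ on the cluster. By the second identity, changing $\sigma$ then has the same effect on the unordered responses as adding $1/2$ to $A$. By Lemma B.4, this preserves their law.

Thus $\mathrm{TV}\le N(C\lambda)^q$. Taking $\lambda\le c$ and $q=\lceil C\log(1/\Delta)\rceil$ proves the lower bound in (e) for $K\ge3$.

### B.5 Two Classes in the Plane

We spread a half-turn over a distance of order $n$. The mask hides the accumulated angle, but close pairs of observations could still detect its slope. We cancel this information exactly with random *decoys*, which are regions where class 1 rotates without circling class 2.

**Step 1: locations of the decoys.** Consider the closed faces $F=F_1\times\dots\times F_D$, of all dimensions, of the cubical grid $100\,\mathbb Z^D$. Put $\tau_F=(-1)^{D-\dim F}$ and
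$$\chi_{F,a}(s)=\prod_{l=1}^D\min\big\{1,(a+1-\operatorname{dist}(s^{(l)},F_l))_+\big\},\qquad \beta_F=\chi_{F,2}.$$
The function $\chi_{F,a}$ equals $1$ within distance $a$ of $F$ and vanishes at distance $a+1$ or more. For $\|s-s'\|\le2$ we have the identity of signed measures
$$\sum_{F:\ \beta_F(s)\beta_F(s')>0}\tau_F\,\delta_{(\beta_F(s),\beta_F(s'))}=\delta_{(1,1)}.\tag{4}$$

To check (4) for $D=1$, take the grid point nearest to $s$ as the origin. By reflection we may assume $s,s'\ge-2$. The face $[0,100]$ contributes $\delta_{(1,1)}$, the faces $[-100,0]$ and $\{0\}$ cancel, and no other face contributes. The general case follows by multiplying over coordinates.

Call $F$ *eligible* if it meets the slab $n/3\le t\le2n/3$. Give the eligible faces independent uniform marks. Call one *active* if it has the largest mark among the eligible faces that it intersects. This has probability $p_F\ge c$, and active faces are at mutual distance at least $100$.

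**Step 2: the half-turn.** Let $\alpha(s)$ depend only on $t$, equal $0$ for $t\le2n/5$ and $1/2$ for $t\ge3n/5$, and be linear in between. Write $\alpha_F$ for its value at the centre of $F$. Flatten it near the active faces by setting
$$G=\alpha+\sum_{F\text{ active}}\chi_{F,7}\,(\alpha_F-\alpha).$$
Then $|G-\alpha|\le C/n$.

Let $\varphi_z$, $z\in\mathbb Z^D$, be the multilinear hat functions, which sum to one. Let $a_z$ be independent with density $\cos^2(\pi a/2)$ on $[-1,1]$. This density and its square root, extended by zero, are Lipschitz. Define the *main phase*
$$\theta=\kappa\Big(A+\sum_za_z\varphi_z\Big)+\sigma\sum_zG(z)\varphi_z .$$

**Step 3: the decoys.** Let $I_F$ be the set of lattice points within distance $4$ of $F$. Let $f_F^\sigma$ be the density of the vector
$$\big(a_z+\sigma(G(z)-\alpha_F)\big)_{z\in I_F},$$
averaged over the marks. The shifts are $O(1/n)$. Both densities are therefore supported in $[-2,2]^{I_F}$, and $|f_F^1-f_F^0|\le C/n$.

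Let $u_F$ be the uniform density on that box. For large $n$,
$$u_F-\frac{\tau_F}{p_F}\big(f_F^\sigma-f_F^0\big)\tag{5}$$
is a probability density. Its two versions have squared Hellinger distance at most $C/n^2$. Draw vectors $b_F$ from (5), independently of each other and of everything else. With an independent copy $A'$ of the mask, define the *decoy phases*
$$\theta_F=A'+\sum_{z\in I_F}b_{F,z}\varphi_z .$$

**Step 4: the template.** Let $\rho_0(t)$ equal $2/3$ outside $[n/4,3n/4]$, vanish on $[n/4+1,3n/4-1]$, and be linear in between. Put $\rho=\rho_0+2\sum_{F\text{ active}}\chi_{F,3}$ and
$$m_1=(1-\rho/2)\,\mathbf e(\theta)+\sum_{F\text{ active}}\beta_F\,\mathbf e(\theta_F),\qquad m_2=-\rho\,\mathbf e(\theta).$$
Where an active face has $\beta_F>0$, we have $\rho=2$, so $|m_1|\le1$ and $|m_2|=2$. Elsewhere $|m_1-m_2|=1+\rho/2\ge1$. The pair equals $(\frac23,-\frac23)$ at the left end and $(-1)^\sigma(\frac23,-\frac23)$ at the right end. It is thus a $Cq$-template.

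Each value $m(s)$ depends only on independent variables attached to locations within a bounded distance of $s$. Choose $R$, independently of $q$, so that different clusters give independent data. Condition on a design with no cluster larger than $q$.

If a cluster contains a point with $\kappa<1$, then on that cluster $m_2=-m_1$, and changing $\sigma$ adds either $0$ or $1/2$ to $\theta$. Its data then have the same law for both $\sigma$. We may therefore assume $\kappa=1$ on the cluster.

**Step 5: one or two observations carry no information.** Fix $s,s'$ and classes $k,k'$. We claim that the law of $(m_k(s),m_{k'}(s'))$ does not depend on $\sigma$. The claim for a single observation then follows.

By Lemma B.4, each single mask value is uniform modulo one. If $\|s-s'\|>2$, the four values $A(s),A(s'),A'(s),A'(s')$ are also independent. Given the marks, all phases involved are then independent and uniform, and the claim holds.

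Let $\|s-s'\|\le2$. Write $\Lambda^\sigma$ for the unconditional law of $(\mathbf e(\theta(s)),\mathbf e(\theta(s')))$. Given the marks, there are two cases.

- *Case I: $\rho(s)=\rho(s')=0$.* At both points, $m_1=\mathbf e(\theta)$ and $m_2=0$.
- *Case II: otherwise.* Either both points are within distance $6$ of one active face, or both are far from the slab of eligible faces. In each situation, $G(z)$ is the same for all hat functions that are nonzero at $s$ or $s'$. By Lemma B.4, the conditional law of the two main phases modulo one does not depend on $\sigma$.

Suppose $(k,k')\ne(1,1)$. In Case I at most one phase appears, and it is uniform. In Case II at most one decoy phase appears, and it is uniform and independent of the main phases. The claim holds in both cases.

Suppose $k=k'=1$, and consider the law for $\sigma=1$ minus the law for $\sigma=0$. Case I contributes exactly $\Lambda^1-\Lambda^0$, because the main phases contribute nothing to that difference in Case II.

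In Case II, a dependence on $\sigma$ requires two decoy phases. This means $\beta_F(s)\beta_F(s')>0$ for some active $F$, which is unique. The observed pair is then
$$\big(\beta_F(s)\,\mathbf e(\theta_F(s)),\ \beta_F(s')\,\mathbf e(\theta_F(s'))\big).$$
If $b_F$ had density $f_F^\sigma$, the pair $(\mathbf e(\theta_F(s)),\mathbf e(\theta_F(s')))$ would have law $\Lambda^\sigma$, since the mask absorbs the constant $\sigma\alpha_F$. This law is linear in the density of $b_F$, and $F$ is active with probability $p_F$. By (5), the face $F$ therefore contributes
$$-\tau_F\,(T_F)_*(\Lambda^1-\Lambda^0),$$
where $T_F$ multiplies the two coordinates by $\beta_F(s)$ and $\beta_F(s')$.

If $\Lambda^1=\Lambda^0$, all contributions vanish. Otherwise $s$ lies within a bounded distance of the slab $2n/5\le t\le3n/5$, so every face in (4) is eligible. By (4), their contributions sum to $-(\Lambda^1-\Lambda^0)$. This cancels Case I and proves the claim.

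**Step 6: larger clusters carry little information.** Consider a cluster of $j$ points, $3\le j\le q$, and let $s_*$ be one of them. Condition on the marks. By Lemma B.4, subtracting $\sigma\alpha(s_*)$ from $\theta$ does not change the law of the cluster's data. These data are then obtained, by a random map that does not depend on $\sigma$, from the following independent variables:

- at most $2^Dj$ variables $a_z+\sigma(G(z)-\alpha(s_*))$, each shifted by at most $Cj/n$;
- at most $j$ of the vectors $b_F$.

Squared Hellinger distance is subadditive over independent variables and does not increase under random maps or averaging. For this cluster it is therefore at most $Cj^3/n^2$.

By Lemma B.2, when $\lambda\le c$ the expected sum of $j^3$ over all clusters of size $j\ge3$ is at most
$$N\sum_{j\ge3}j^2(C\lambda)^{j-1}\le Cn^D\lambda^3 .$$
We add over the clusters, bound total variation by Hellinger distance, and average over the design. This gives
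$$\mathrm{TV}\le N(C\lambda)^q+C\big(n^{D-2}\lambda^3\big)^{1/2}.$$

For $D\ge3$, take $q=9$ and $N=\lfloor cn^{2(D+1)/3}\rfloor$. Then $\mathrm{TV}\le1/2$, and Lemma B.1 gives the lower bound in (d). For $D=2$, take $q=\lceil C\log(1/\Delta)\rceil$ and $N=\lfloor cn^2\rfloor$. This gives the remaining lower bound in (e) and completes the proof of Result 3.1. ∎
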